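# Stateless Transaction Scheduling in Blockchain Sharding with Sublinear Dependence on Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain spreads its accounts over $s$ shards. Each transaction accesses at most $k$ shards, at distance at most $d$ from its origin. Known *stateless* schedulers, which leave account states in their shards, spend a round trip on each conflicting transaction, so their competitive ratio is linear in $d$. We show that this dependence can be made sublinear but cannot be removed.

We work in a synchronous model with free local computation. Our schedulers are randomized, use exponential local time, and send no account states. For arbitrary deterministic subtransactions we achieve competitive ratio $O(k^3d^{2/3}\log^6 s)$ with high probability on every shard graph. For $k=2$, if every shard has at most $\Delta$ partners with which it shares more than $\mu$ pending transactions, we achieve $O((\mu+\Delta\sqrt d)\log^{14}s)$. Conversely, every scheduler whose shards send at most $W$ bits per $d$ time units has ratio $\Omega(\sqrt{\min\{d,s\}/\log(sW)})$ on sufficiently large account states. This holds even for $k=2$ and $\mu=\Delta=1$, and needs no complexity assumption. For unrestricted access patterns, the gap between the exponents $1/2$ and $2/3$ remains open.

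## 1 Introduction

Sharding lets a blockchain process transactions in parallel by dividing its nodes and accounts among shards. A transaction is split into one subtransaction for each *destination shard* that it accesses. Each subtransaction checks a local condition and performs a local update. The transaction commits if all its conditions hold, and aborts otherwise. Transactions with a common destination conflict, since each may change whether the next one succeeds.

Adhikari, Busch and Popovic [1] study two ways for a leader shard to resolve conflicts. A *stateful* leader fetches the accounts and evaluates a whole batch itself. A *stateless* leader leaves the accounts in place and collects votes, one conflict-free set at a time. Their stateless competitive ratio carries a factor $d$ that their stateful ratio does not. This matters when states are too large to move, as can happen with smart contracts. We ask how much of this factor is inherent.

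The question is one of round complexity. If each shard is accessed by at most $l$ transactions, are $\Omega(l)$ round trips needed? A leader can speculate by proposing many conflicting transactions at once. However, one failure changes the history at other shards, which can cause new failures there. Such a cascade can cross the network for many rounds while deciding almost nothing.

Our approach uses the fact that a justified abort is also progress. Each shard determines whether it can be steered quickly into a state where many transactions fail. If many shards can, we steer them there deliberately. If few can, we set them aside, and cascades among the others die out geometrically.

**Contributions.** The upper bounds assume synchrony and free local computation, and hold with high probability. The shards do not know $d$.

- **General Transactions.** A batch of load $l$ can be decided in $O(k^3l^{2/3}\log^3s)$ round trips (Theorem 3). This gives a dynamic scheduler with competitive ratio $O(k^3d^{2/3}\log^6s)$ (Corollary 10). To our knowledge, this is the first stateless bound, for constant $k$, that is polynomially sublinear in $d$ and polylogarithmic in $s$.
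- **Two-Shard Transactions.** Let $k=2$, and let each shard share more than $\mu$ transactions with at most $\Delta$ partners. Then $O((\mu+\Delta\sqrt l)\log^{11}s)$ round trips suffice (Theorem 4). For known $\mu$ and $\Delta$, the ratio is $O((\mu+\Delta\sqrt d)\log^{14}s)$.
- **Lower Bound.** With $W$ bits per shard per $d$ time units, and account states of $W\cdot s^{O(1)}$ bits, the ratio is $\Omega(\sqrt{\min\{d,s\}/\log(sW)})$, whatever the messages contain (Theorem 7). So for polynomial communication and $d\le s$, the second result is optimal up to polylogarithmic factors when $\mu\le\sqrt d$ and $\Delta=O(1)$.

**Paper Organization.** Section 2 discusses related work, and Section 3 defines the model. Section 4 gives the single-leader algorithms and the lower bound. Section 5 gives the dynamic multi-leader scheduler, and Section 6 concludes.

## 2 Related Work

The condition-and-update transaction format is used in ByShard [2]. Batch scheduling for it is studied in [3], stability in [4, 5], and competitive dynamic scheduling in [1]. These schedulers color a conflict graph. In [1, 5], the dependence on $d$ is removed by moving states to the leader. Table 1 compares our bounds with [1]. Ours are smaller when $d$ exceeds a fixed polynomial in $k\log s$.

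| Scheduler | Moves states | Local time | Competitive ratio |
|---|---|---|---|
| Stateful [1] | yes | polynomial | $O(\log s\cdot\min\{k,\sqrt s\}+\log^2s)$ |
| Stateless [1] | no | polynomial | $O(d\log^2s\cdot\min\{k,\sqrt s\})$ |
| Corollary 10(a) | no | exponential | $O(k^3d^{2/3}\log^6s)$ |
| Corollary 10(b), $k=2$ | no | exponential | $O((\mu+\Delta\sqrt d)\log^{14}s)$ |
| Theorem 7 | at most $W$ bits per $d$ time units | any | $\Omega(\sqrt{\min\{d,s\}/\log(sW)})$ |

*Table 1: Bounds for general shard graphs. The schedulers of [1] are deterministic, and ours are randomized.*

The closest algorithmic idea is due to Karp, Upfal and Wigderson [6]. They find a maximal independent set of an $N$-element independence system in $O(\sqrt N)$ rounds, because a random order either has a long feasible prefix or exposes many infeasible elements. Lemma 5 is their argument. Applied to a whole batch, it depends on the total number $N$ of transactions and gives no improvement over $l$ rounds once $N\ge l^2$. Our bounds depend on the load of a single shard.

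Shallow dependencies in random orders are known for greedy graph algorithms [7]. Speculative execution is used in blockchain systems such as Block-STM [8] and GridSMR [9]. Our lower bound is a form of pointer chasing [10], proved with the density-restoring partition of Göös, Pitassi and Watson [11].

## 3 Technical Preliminaries

### 3.1 Blockchain Sharding Model

Each of the $s$ shards runs consensus internally and acts as one reliable process. The shard graph $G_s$ is a known metric in which distinct shards are at distance at least $1$. Clocks are synchronized, and message delay equals distance. A shard records one subtransaction, committed or aborted, per time unit. All other local computation is free, including evaluation on copies of the local state.

We write $L=\lceil\log_2s\rceil$ and assume that $s$ exceeds a suitable absolute constant.

### 3.2 Transactions and Subtransactions

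A transaction is generated at a *home shard* and has at most $k$ known destinations. Its *radius* is the largest distance from its home to a destination, or $1$ if that is larger. It is *pending* until its destinations have recorded it and its home has received the outcome. As in [1], each home has at most one pending transaction, so at most $s$ are pending. The *load* of a set of transactions is the largest number with a common destination.

Subtransactions are arbitrary deterministic programs. A sequence $\sigma$ of distinct transactions is *feasible* at shard $b$ if all their conditions at $b$ hold when they are executed in order from the current state of $b$. A further transaction $e$ *passes* after $\sigma$ if $\sigma e$ is feasible, and *fails* otherwise. No monotonicity is assumed.

A *valid outcome* consists of a sequence of committed transactions and a disjoint set of aborted ones, such that:

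- the sequence is feasible at every shard, when restricted to that shard's transactions;
- every aborted transaction fails at one of its destinations after some prefix of the sequence.

Inserting each aborted transaction after such a prefix gives a serial execution. In particular, no transaction is aborted merely because of a conflict.

### 3.3 Stateless Scheduling and Competitive Ratio

In one *round*, a leader sends messages to the destination shards and receives their replies. Once the leader knows the access sets, each of our messages consists of a constant number of lists of transaction identifiers. Messages are thus richer than the single votes of [1], but their size does not depend on the account states.

Following [1], let $\mathcal T_t$ be the set of transactions pending at time $t$. Let $\tau^*$ be the optimal time to process $\mathcal T_t$ as a batch starting at its home shards. If $\mathcal T_t$ has load $l$ and maximum radius $d$, then $\tau^*\ge\max\{l,d\}$.

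A randomized scheduler is *$r$-competitive* if its outcomes are always valid and, for each $t$, it finishes $\mathcal T_t$ by time $t+r\tau^*$ with probability at least $1-1/s$.

## 4 Single-Leader Scheduler

In Sections 4.1–4.3, one leader has a batch of at most $s$ transactions with load at most $l$. Shards apply commits to a working copy of their state and record all decisions when the batch ends.

### 4.1 Phases and Speculation

The algorithms work in phases. Every phase starts with two steps.

1. **Cleanup.** Abort every transaction that fails in the current state.
2. **Coloring.** Color the shards with $k^2$ colors so that at least half of the undecided transactions have destinations of distinct colors. A random coloring achieves this in expectation.

Let $F$ be the set of transactions with distinctly colored destinations, and let $m=|F|$. For any set $H$ of transactions, $H_b$ denotes those that access $b$.

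**Algorithm 1: Filter.** The input is a sequence of transactions, the *proposal*.

1. Repeat $T=10L$ times. Each shard scans its part of the proposal, starting from its current state. It accepts and applies the transactions that pass, and rejects and skips the others. The leader then deletes all rejected transactions from the proposal.
2. If the last iteration had no rejection, commit the remaining proposal and abort every other undecided transaction that fails after one of its prefixes. Otherwise do nothing.

A rejection is not an abort. We also let a shard reject a passing transaction, by a rule that depends only on that transaction and the sequence accepted so far. Filter has two properties.

- **(F1)** In every iteration, the state of each scan at a given position depends only on the part of the original proposal before that position. This follows by induction on the iteration.
- **(F2)** In iteration $r+1$, a shard can reject only after the position of one of its transactions that another shard rejected in iteration $r$. Before that position it rescans a sequence that it has just accepted.

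#### Correctness Analysis

**Lemma 1 (Safety).** *The algorithms of this section always produce a valid outcome.*

*Proof.* They extend the committed sequence only by a sequence that is feasible at every destination from its current state. They abort a transaction only if a destination reports that it fails after a committed prefix. ∎

**Lemma 2 (Liveness).** *Suppose that the length $r_0\le r_{\max}$ of each phase is determined by the state at its start, and that the phase decides at least $\gamma r_0m$ transactions of $F$ in expectation. Then, with probability at least $1-s^{-5}$, the batch is decided in $r_{\max}+O(L/\gamma)$ rounds.*

*Proof.* Let $n$ be the number of undecided transactions after $r$ rounds. A phase multiplies $n$ by at most $1-\gamma r_0/2$ in expectation. Hence $ne^{\gamma r/2}$ is a supermartingale at phase boundaries. At the first boundary with $r\ge12L/\gamma$, we have $\Pr[n\ge1]\le se^{-6L}\le s^{-5}$. ∎

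### 4.2 General Transactions

Let $J=l^{1/3}$. Each shard $b$ computes a *cost of reaching a failure*. Put $c_b(\sigma e)=0$ if $e$ fails after $\sigma$. For a feasible sequence $\sigma$ over $F_b$, put

$$
c_b(\sigma)=\min\Big\{J,\ \min_{\emptyset\ne A\subseteq F_b\setminus\sigma}\Big(\frac l{|A|}+\max_{e\in A}c_b(\sigma e)\Big)\Big\}.
$$

The term $l/|A|$ reflects the time spent waiting for some member of $A$ to be scheduled.

Call $b$ *hot* if the empty sequence has cost less than $J$. When $c_b(\sigma)<J$, fix a minimizing set $A$ and call its members the *options*. Note that $|A|>l/J$.

The *drop* of $e$ at $\sigma$ is $c_b(\sigma)-c_b(\sigma e)$. Taking $A$ to be the $i$ transactions with the largest drops shows that

$$
\text{the } i\text{-th largest drop is at most } l/i. \tag{1}
$$

Set $u=J/(40L)$, $B=l/u$ and $\theta=1/(64k^2B)$.

**Algorithm 2: General Phase.** After cleanup and coloring, there are two cases.

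1. **At least $m/(2l)$ shards are hot.** Choose the color with the most hot shards, and call those hot shards *drivers*. Repeat the following step $\lceil16kJ\rceil+1$ times.
   - Abort all transactions that currently fail.
   - A driver retires if at least half of its current options have been aborted in this phase.
   - Mark each unaborted option of each unretired driver independently with probability $1/(2kl)$. Commit the marked transactions that conflict with no other marked one.
2. **Otherwise,** let $H$ consist of the transactions of $F$ that access no hot shard.
   - Give each member of $H$ an independent exponential arrival time of rate $1$.
   - Run Filter on those that arrive by time $\theta$, in arrival order.
   - Call $b$ *large* if $|H_b|>8kB$, and *small* otherwise. Large shards also reject every transaction whose drop exceeds $u$.

#### Performance Analysis

**Theorem 3.** *With probability at least $1-s^{-3}$, repeating Algorithm 2 decides the batch in $O(k^3l^{2/3}\log^3s)$ rounds.*

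*Proof.* **Case 1.** There are at least $m/(2k^2l)$ drivers. No transaction of $F$ accesses two of them, so a driver's state changes only through its own options.

An unaborted option conflicts with fewer than $kl$ transactions. It is therefore committed with probability at least $1/(4kl)$. For options of the same driver, these events are disjoint. So an unretired driver with option set $A$ advances with probability at least $|A|/(8kl)$, and its cost then falls by at least $l/|A|$.

The expected decrease per step is thus at least $1/(8k)$. Costs lie in $[0,J]$, so a driver is unretired for at most $8kJ$ steps in expectation. By Markov's inequality, it retires within the phase with probability at least $1/2$. At that point at least $l/(2J)$ of its transactions have been aborted.

The phase therefore decides at least $m/(8k^2J)$ transactions in expectation, in $O(kJ)$ rounds.

**Case 2.** Here $|H|\ge m/2$, and every shard accessed by $H$ starts at cost $J$. By (F1), in each iteration each transaction is presented to a scan at rate at most $1$, conditioned on the earlier arrivals.

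Fix a large shard and an iteration. Let $Z$ be the sum of the positive drops of the transactions that the shard accepts. Each such drop is at most $u$. By (1), the positive drops available at any state sum to at most $2lL$. Since $e^x-1\le2x$ on $[0,1]$,

$$
\mathbb E\,e^{Z/u}\le\exp(4\theta lL/u)\le e^{L/16}.
$$

Thus $\Pr[Z\ge J/2]\le e^{L/16-20L}\le s^{-10}$.

Outside this event the cost stays above $J/2>u$, so every failing transaction has drop greater than $u$. By (1), at every moment the shard would then reject fewer than $B$ transactions. A small shard would reject at most $|H_b|\le 8kB$.

Let $X_r$ be the number of transactions rejected in iteration $r$. By (F2), a shard rejects in iteration $r+1$ only after the arrival of a transaction that it lost in iteration $r$. By (F1), the first such arrival is a stopping time. At most $kX_r$ shards have one. Summing rejection rates after these times gives

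$$
\mathbb EX_{r+1}\le8kB\theta\cdot k\,\mathbb EX_r+s^{-8}=\tfrac18\mathbb EX_r+s^{-8}.
$$

In the first iteration, a large shard contributes at most $\theta B\le\theta|H_b|/(8k)$ expected rejections, apart from the exceptional event. Because of cleanup, a small shard rejects only after an earlier arrival. It contributes at most $(\theta|H_b|)^2\le\theta|H_b|/(8k)$. Hence $\mathbb EX_1\le\theta|H|/8+s^{-8}$.

It follows that the expected total number of rejections is at most $\theta|H|/7+O(Ls^{-8})$, and that $\Pr[X_T>0]=O(s^{-8})$. The proposal has expected size at least $\theta|H|/2$. Since $\theta\ge s^{-4}$, the error terms are negligible. The phase commits at least $\theta m/8$ transactions in expectation, in $O(L)$ rounds.

In both cases Lemma 2 applies with $\gamma=\Omega(1/(k^3l^{2/3}L^2))$. ∎

### 4.3 Two-Shard Transactions

Algorithm 2 steers a driver one transaction at a time. For $k=2$ we can often do all the steering in one call to Filter.

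Transactions with a single destination are first executed locally, in one round. A *bundle* is the set of transactions that access a given pair of shards. For $1\le\mu,\Delta\le s$, a set of transactions is *$(\mu,\Delta)$-sparse* if each shard belongs to at most $\Delta$ bundles of size greater than $\mu$.

**Theorem 4.** *For $k=2$, a $(\mu,\Delta)$-sparse batch can be decided in $O((\mu+\Delta\sqrt l)\log^{11}s)$ rounds with probability at least $1-s^{-3}$.*

Large bundles are handled by the argument of [6].

**Lemma 5.** *One bundle can be decided in $O(\sqrt l\log s)$ rounds with probability at least $1-s^{-5}$.*

*Proof.* Order the $N$ undecided transactions randomly. Commit the longest prefix that is feasible at both shards, and abort everything that fails after it. This always decides at least one transaction.

Let $N\ge64$, and consider the first $\lceil\sqrt N/4\rceil$ positions. At a state where at most $\sqrt N$ transactions fail, the next one fails with probability at most $2/\sqrt N$. So the prefix ends at such a state, within these positions, with probability at most $3/4$. Otherwise at least $\sqrt N/4$ transactions are decided. The expected progress is $\Omega(N/\sqrt l)$, and the proof of Lemma 2 applies. ∎

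The bundles larger than $\mu$ split into fewer than $2\Delta$ matchings, which we process in turn. From now on, every bundle has size at most $\mu$.

#### Safe Shards and Plans

For a sufficiently large constant $C$, set

$$
\Gamma=CL^5,\qquad \epsilon=\frac1{\Gamma(\sqrt l+\mu)},\qquad \eta=\frac1{6L},\qquad \alpha=\frac1{144L^3}.
$$

For $0<p\le\epsilon$, let $D_b(p)=\max\{|F_b|,1/p\}$ and $z_b(p)=\epsilon D_b(p)$. Then

$$
z_b(p)\ge1\qquad\text{and}\qquad p\,z_b(p)\le1/\Gamma. \tag{2}
$$

In a *$p$-process* on $H_b\subseteq F_b$, shard $b$ visits its bundles in increasing order of the partner's index. At each bundle it is offered at most one transaction of $H_b$, which it accepts if it passes. Conditioned on the past, each transaction is offered with probability at most $p$. The *score* is the number of transactions of $H_b$, offered or not, that fail in the state in which their bundle is visited.

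Shard $b$ is *$p$-safe* on $H_b$ if, in every $p$-process, the score exceeds $z_b(p)$ with probability at most $s^{-10}$. The shard can test this by backward induction. Safety is inherited by subsets.

After cleanup, the score is zero unless something is offered. So in every $p$-process, a $p$-safe shard satisfies

$$
\mathbb E[\text{score}]\le z_b(p)\min\{1,p|F_b|\}+|F_b|s^{-10}\le2\epsilon|F_b|. \tag{3}
$$

Shard $a$ is *$p$-hot* on $H_a$ if it cannot be made $p$-safe by deleting at most $\eta|F_a|$ transactions. A *causal rule* deletes entries from a sequence, deciding on each entry from that entry and the earlier ones.

**Lemma 6.** *A $p$-hot shard $a$ can sample a feasible sequence $\pi$ over $H_a$, its* plan*, together with a weight $w\ge0$. The plan follows the bundle order and uses each bundle at most once, and $w\ge1$ whenever $\pi$ is nonempty. With $z=z_a(p)$:*

1. *At least $wz$ transactions of $F_a\setminus\pi$ fail after some prefix of $\pi$.*
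2. *$\mathbb E[wz]=\alpha\epsilon|F_a|$, and $\mathbb E[w\mathbf 1_{e\in\pi}]\le p/2$ for every $e$.*
3. *For every fixed causal rule, with probability at least $1-2s^{-10}$, a scan of the undeleted part of $\pi$ rejects at most $24L^2w$ transactions.*

*Proof.* Write $D=D_a(p)$. We first build a plan for one subset $H'\subseteq H_a$ on which $a$ is not $p$-safe.

Let $q_j$ be the largest probability, over $p$-processes on $H'$, that the score exceeds $2^jz$. Then $q_0>s^{-10}$ and $q_L=0$. Choose $j\ge0$ to maximize $q_js^{10j}$. This gives

$$
q_j\ge s^{-10L}\qquad\text{and}\qquad q_{j+1}\le s^{-10}q_j.
$$

Take a process that attains $q_j$. We may assume that it never offers a failing transaction. Let $w=2^j$, and let $\pi$ be the sequence of offers, conditioned on the score exceeding $wz$. Property 1 holds.

Now apply a causal rule to the *unconditioned* process and scan what remains. This is another $p$-process on $H'$. Let $Z$ be its score and $Y$ its number of rejections. Then $\Pr[Z>2wz]\le q_{j+1}$.

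A bundle with $n$ failing transactions causes a rejection with conditional probability at most $pn$. Hence $\mathbb Ee^{Y-2pZ}\le1$, and by (2),

$$
\Pr[Y>24L^2w,\ Z\le2wz]\le e^{-20L^2}\le s^{-10}q_j.
$$

Conditioning multiplies probabilities by at most $1/q_j$, which proves property 3. Also, by Jensen's inequality and $pD\ge1$,

$$
\mathbb E|\pi|\le\ln\big(e^{2p|F_a|}/q_j\big)\le12L^2pD.
$$

Next we spread the plans over $H_a$. Let $x$ be any probability vector on $H_a$. Fewer than $\eta|F_a|$ of its entries exceed $1/(\eta|F_a|)$. Since $a$ is $p$-hot, it is unsafe on the remaining set, and the plan for that set satisfies

$$
\sum_ex_e\Pr[e\in\pi]\le\frac{12L^2pD}{\eta|F_a|}=\frac{72L^3pD}{|F_a|}.
$$

By the minimax theorem, some mixture over the sets $H'$ has $\Pr[e\in\pi]\le72L^3pD/|F_a|$ for all $e$ simultaneously.

Sample $(\pi,w)$ from this mixture and keep it with probability $\alpha|F_a|/(Dw)$. Otherwise return the empty plan with weight $0$. This gives property 2 and preserves properties 1 and 3. ∎

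**Algorithm 3: Two-Shard Phase.** After cleanup and coloring, set $H=F$ and $p_i=2^{i-L}\epsilon$.

1. For $i=1,\dots,L$, find the shards $a$ that are $p_i$-hot on $H_a$.
   - If their sizes $|F_a|$ sum to at least $\eta m$, choose a color that contributes at least $\eta m/4$ to the sum. Its hot shards are the *drivers*. They sample plans independently. Run Filter on the plans, concatenated in driver index order, and end the phase.
   - Otherwise, delete from $H$ all transactions of hot shards. Every other shard $b$ deletes at most $\eta|F_b|$ transactions to become $p_i$-safe.
2. If the loop finishes, each bundle independently proposes at most one of its transactions in $H$, each with probability $\epsilon$. Run Filter with the bundles ordered lexicographically by (smaller index, larger index).

Step 2 is possible because $\epsilon\mu\le1$. In both steps, every shard sees its bundles in increasing order of partner index.

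#### Performance Analysis

*Proof of Theorem 4.* Every shard is $p_0$-safe, because $z_b(p_0)\ge2^L\ge l$. Hence all shards are $p_{i-1}$-safe when level $i$ starts. We show that a phase decides $\Omega(\epsilon m/L^4)$ transactions in expectation.

**Suppose the phase ends in step 1**, with $p=p_i$. Call the non-drivers *partners*. Let $\mathcal F_a$ denote the plans and weights of the drivers before $a$.

A plan uses each bundle at most once. By (F1), in every iteration, the state of a partner at the turn of $a$ is therefore determined by $\mathcal F_a$. The plan of $a$ is independent of $\mathcal F_a$. This has two consequences:

- By Lemma 6(2), every scan by a partner is a $(p/2)$-process.
- Given $\mathcal F_a$, the deletions made to the plan of $a$ before any given iteration follow a fixed causal rule.

Let $Y_r$ count the rejections by drivers in iteration $r$. Let $X_r$ count the rejections by partners, each with the weight of the plan that contains it. By (F2) and Lemma 6(3),

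$$
\mathbb EY_{r+1}\le24L^2\,\mathbb EX_r+2s^{-8}.
$$

Now consider a partner at the turn of $a$ in iteration $r+1$, with $n$ transactions of their bundle failing. Given $\mathcal F_a$, the expected rejected weight is at most $pn/2$. It is zero unless the partner lost a transaction to an earlier driver in iteration $r$. At most $Y_r$ partners suffer such a loss. Summing over bundles, and using safety and (2),

$$
\mathbb EX_{r+1}\le\mathbb EY_r/\Gamma+s^{-8}.
$$

Thus $\Psi_r=\mathbb EY_r+48L^2\mathbb EX_r$ satisfies $\Psi_{r+1}\le\Psi_r/2+s^{-7}$. Since $\Psi_1\le48L^2s$, the last iteration has a rejection with probability at most $3s^{-7}$.

It remains to count aborts. Let $K_a$ contain the transactions of $H_a$ that fail at their partner, at the turn of $a$, in some iteration. This set is determined by $\mathcal F_a$. By (3),

$$
\sum_a\mathbb E|K_a|\le T\sum_b2\epsilon|F_b|=4T\epsilon m.
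$$

A plan that avoids $K_a$ survives intact. If Filter commits, that plan yields at least $wz_a(p)$ aborts, and different drivers yield different aborts. By Lemma 6(2), the expected number of aborts is at least

$$
\sum_a\Big(\alpha\epsilon|F_a|-\frac{p\,z_a(p)}2\,\mathbb E|K_a|\Big)-3s^{-6}
\ \ge\ \epsilon m\Big(\frac{\alpha\eta}4-\frac{2T}\Gamma\Big)-3s^{-6}.
$$

For large $C$, this is $\Omega(\epsilon m/L^4)$.

**Suppose the phase reaches step 2.** Each level deleted at most $3\eta m$ transactions, so $|H|\ge m/2$. All shards are $\epsilon$-safe, and every scan is an $\epsilon$-process.

Let $X_r$ now count all rejected transactions in iteration $r$. The argument for partners gives $\mathbb EX_{r+1}\le\mathbb EX_r/\Gamma+s^{-8}$, and (3) gives $\mathbb EX_1\le4\epsilon^2m$. The proposal has expected size at least $\epsilon m/2$. So the phase commits $\Omega(\epsilon m)$ transactions in expectation.

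A phase takes $O(L)$ rounds, so Lemma 2 gives $O(L^6/\epsilon)=O((\sqrt l+\mu)L^{11})$ rounds. The large bundles add $O(\Delta\sqrt l\,L)$ rounds by Lemma 5. A union bound gives the stated probability. ∎

### 4.4 Lower Bound

Call a scheduler *$W$-bounded* if everything that a shard sends during $d$ time units, including recipients and timing, can be encoded in $W$ bits.

**Theorem 7.** *Let all distances in $G_s$ equal $d$. Every $W$-bounded randomized scheduler has competitive ratio $\Omega(\sqrt{\min\{d,s\}/\log(sW)})$. This holds for $k=2$, a single bundle, account states of $W\cdot s^{O(1)}$ bits, and subtransactions that run in time polynomial in the state size.*

*Proof.* Let $N$ be the largest power of two that is at most $\min\{d,s\}$. For a large constant $C'$, set

$$
\lambda=\lceil C'\log(sW)\rceil,\quad h=\lceil\sqrt{\lambda N}\rceil,\quad M=\lfloor N/(3h)\rfloor,\quad \nu=M(W+\lambda)+1.
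$$

We may assume $M\ge2$, since otherwise the bound is trivial.

**The instance.** At time $0$, transactions $1,\dots,N$ are generated at distinct homes. All of them access shards $S_1$ and $S_2$, and no later transaction does.

The state of $S_x$ consists of its committed history and a random key. The two keys are independent. The key of $S_x$ defines a $\nu$-wise independent uniform function $f_x$ from histories to $[N]^h$. A random polynomial of degree less than $\nu$ over a binary field with $O(N\log N)$-bit elements suffices.

Transaction $e$ fails at $S_x$ after $\sigma$ exactly when it occurs in $f_x(\hat\sigma)$. Here $\hat\sigma$ is the longest prefix of $\sigma$ whose length is a multiple of $h$.

Any valid outcome for all $N$ transactions commits at least $Mh$ of them. Otherwise $\hat\sigma$ takes at most $M$ values, at most $2Mh$ transactions can be aborted, and fewer than $N$ are decided.

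A scheduler that knows both states finishes in time $O(N+d)$, so $\tau^*=O(d)$. We show that a $W$-bounded scheduler needs time at least $Md$ with probability at least $3/4$. Fix its random bits, and divide time into windows of length $d$. What $S_x$ sends in a window is determined by its key and by what $S_1$ and $S_2$ sent in earlier windows.

**What the messages reveal.** Let $q=N^h$. We maintain a *record* that includes the transcript, key sets $X_1,X_2$, and sets $I_1,I_2$ of histories. Given the record, the keys are independent and uniform on $X_1$ and $X_2$. After $r\le M$ windows, we require for each $x$:

- (a) All keys in $X_x$ give the same values on $I_x$.
- (b) For $\sigma\notin I_x$, each value of $f_x(\sigma)$ has probability at most $2/q$.
- (c) $X_x$ contains at least a fraction $2^{-r(W+\lambda)}(2/q)^{|I_x|}$ of all keys.

Initially $X_x$ contains all keys and $I_x$ is empty.

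For the next window, split $X_x$ into at most $2^W$ classes according to what $S_x$ sends. Partition each class as follows. Let $Y$ be its remaining part. Choose a largest set $I'$, disjoint from $I_x$ and with $|I_x\cup I'|\le\nu$, on which at least a fraction $(2/q)^{|I'|}$ of $Y$ agrees. Split off those agreeing keys, and repeat. The part containing the true key becomes $X_x$, and its set $I'$ is added to $I_x$.

Except with probability $2^{-\lambda}$, the true key is split off while $Y$ is at least a fraction $2^{-W-\lambda}$ of the old $X_x$. Then (a) and (c) hold. By $\nu$-wise independence, the new $X_x$ contains at most a fraction $q^{-|I_x|}$ of all keys. Together with (c), this gives $|I_x|\le M(W+\lambda)<\nu$. The maximality of $I'$ now gives (b).

**Progress per window.** We claim that after $r$ windows, no history in $I_1\cup I_2$ of length at least $rh$ is feasible at both shards. This is vacuous for $r=0$.

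Consider a history $\sigma$ of length at least $(r+1)h$ that enters $I_1$ in window $r+1$. Given the old record, its choice is independent of the second key. Let $\sigma'$ be its prefix of length $rh$.

If $\sigma'$ is in the old $I_2$, then it is not feasible at both shards, by induction. Otherwise, by (b), the next $h$ entries avoid $f_2(\sigma')$ with probability at most

$$
2(1-h/N)^h\le2e^{-\lambda}.
$$

The same holds with the shards exchanged. So the claim fails in this window with probability at most $4\nu e^{-\lambda}$.

Before time $Md$, the chain of $S_1$ is determined by its key and the first $M-1$ windows. By the same argument, its first $Mh$ entries exist and are feasible at both shards with probability at most $2e^{-\lambda}$. The total error probability is at most

$$
M\big(2^{1-\lambda}+4\nu e^{-\lambda}\big)+2e^{-\lambda}\le\tfrac14.
$$

By averaging, some fixed pair of keys forces time at least $Md$ with probability at least $3/4$ over the scheduler's random bits. The ratio is therefore $\Omega(M)$. ∎

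## 5 Multi-Leader Scheduler

We now handle online arrivals and unknown $d$. Suppose a single-leader algorithm decides batches of load $l$ in $R(l)$ rounds with probability at least $1-s^{-3}$. Assume that $R$ is nondecreasing and that $1\le R(l)\le s^{O(1)}$.

Define $\phi(l,d)=l+dR(l)$. The *weight* of a list of $l$ transactions with maximum radius $d$ is $\phi(l,d)$. The empty list has weight $0$.

### 5.1 Shard Clustering

As in [1], we use the decomposition of Gupta, Hajiaghayi and Räcke [12]. For each $j\ge0$, there are $O(\log s)$ partitions of $G_s$ into clusters of diameter $O(2^j\log s)$, such that every ball of radius $2^j$ lies within a cluster of one of the partitions. Each cluster has a fixed leader.

### 5.2 The Scheduler

Let $P_q=c\,2^qL^3$ for a large constant $c$. The *slots* of level $q\ge1$ are the intervals $[(4i-2)P_q,(4i-1)P_q)$, for $i\ge1$.

A home shard sends each new transaction to its destinations. An undecided transaction is *eligible* for a level-$q$ slot if its radius is at most $2^q$ and it was generated at least $6P_q$ before the slot starts. A shard is reserved for at most one slot at a time. Among simultaneous events, releases come first, followed by higher levels.

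**Algorithm 4: A Slot of Level $q$.**

1. At the start, each unreserved shard whose eligible transactions have weight greater than $2^{q-1}$ reserves itself. It *invites* these transactions by notifying their destinations.
2. At the midpoint, every notified shard that is unreserved reserves itself. Each shard reserved for this slot sorts its eligible transactions, oldest first, and *admits* the longest prefix of weight at most $2^q$. An invited transaction *participates* if all its destinations admit it.
3. Let $j_0=\max\{0,q-\lceil\log_2R(s)\rceil\}$. Give each participant the least class $j\ge j_0$ for which its radius is at most $2^j$. Assign it to a cluster that contains the $2^j$-ball around its home.
4. Go through the classes and their partitions in fixed time intervals. The clusters of one partition run the single-leader algorithm in parallel. A batch that runs out of time is discarded, and its transactions stay undecided.
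5. Record the decisions. Deliver the outcomes and release the shards exactly at the end of the slot.

### 5.3 Correctness Analysis

**Lemma 8 (Safety).** *Algorithm 4 always produces a valid outcome. A slot is long enough to give each of its batches $R(l')$ rounds, where $l'$ is the load of that batch.*

*Proof.* Batches that share a shard run in disjoint time intervals. By Lemma 1, concatenating their outcomes in time order gives a valid outcome.

Invitations travel distance at most $2^{q+1}$, so they arrive by the midpoint.

A class-$j$ batch of load $l'$ satisfies $2^jR(l')\le2^{q+1}$. For $j>j_0$ or $j=0$, this follows from the admission rule. For $j=j_0>0$, it follows from the choice of $j_0$. Each partition therefore needs $O(2^qL)$ time, including the round that identifies its participants.

There are $O(L)$ classes, each with $O(L)$ partitions. Recording and delivery take $O(2^q)$ time. All of this fits in the second half of the slot. ∎

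### 5.4 Performance Analysis

**Theorem 9.** *If $\mathcal T_t$ has load $l$ and maximum radius $d$, then with probability at least $1-1/s$ it is finished by time $t+O(\phi(l,d)\log^3s)$.*

*Proof.* Let $Q$ be the least integer with $2^Q\ge\phi(l,d)$.

First, no slot of level $q>Q$ holds a reservation during $[t,t+12P_Q]$. Such a slot would start by time $t+6P_q$. Some shard reserved in its step 1 would then hold a list of weight greater than $2^{q-1}\ge\phi(l,d)$, generated by time $t$. That list stays pending until the slot ends, so it is contained in $\mathcal T_t$. This contradicts its weight.

Second, a lower level never blocks a higher one. Level-$q$ reservations begin at multiples of $P_q/2$, and no lower-level slot contains such a time in its interior.

Let $U$ be the first multiple of $4P_Q$ that is at least $t+8P_Q$. Then $U<t+12P_Q$. Consider the consecutive slots

$$
I_q=[U-2P_q,\ U-P_q),\qquad q=Q,Q-1,\dots,1.
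$$

For $q<q'\le Q$, the slot $I_q$ lies in $[U-P_{q'},U)$, where level $q'$ has no slot. So nothing blocks $I_q$.

We claim that when $I_q$ starts, the undecided members of $\mathcal T_t$ at each shard have weight at most $2^q$. This holds for $q=Q$.

Suppose it holds for $q$. Then these members are all eligible, and they are the oldest eligible transactions. So every shard reserved for $I_q$ admits all of its members. A shard at which they have weight greater than $2^{q-1}$ invites all of them, so they all participate. Unless one of their batches is discarded, they are decided, and the claim holds for $q-1$.

A nonempty list has weight at least $2$, so nothing remains after $I_1$. Up to and including the first discard, at most $s$ of the batches in these slots contain members of $\mathcal T_t$. Each is discarded with conditional probability at most $s^{-3}$. Hence $\mathcal T_t$ is finished by time $U$ with the required probability. ∎

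**Corollary 10.** *In the model of Section 3, on every shard graph and without knowledge of $d$, there are randomized stateless schedulers with the following competitive ratios.*

- *(a) $O(k^3d^{2/3}\log^6s)$ for arbitrary access patterns.*
- *(b) $O((\mu+\Delta\sqrt d)\log^{14}s)$ if $k=2$ and the pending transactions are always $(\mu,\Delta)$-sparse, for known $\mu$ and $\Delta$.*

*Proof.* Apply Theorem 9 with Theorem 3 or Theorem 4. Sparsity is inherited by batches. Finally, $\tau^*\ge(l+d)/2$, and $d\,l^\beta\le d^\beta(l+d)$ for $0\le\beta\le1$. ∎

## 6 Conclusion

A stateless scheduler does not need a round trip for every conflicting transaction. With synchrony, randomization and free local computation, its ratio is $d^{2/3}$ up to factors polynomial in $k$ and $\log s$. With polynomial communication, sufficiently large states and $d\le s$, a factor of about $\sqrt d$ is unavoidable. Moving states therefore has a provable polynomial advantage.

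The bounds meet, up to polylogarithmic factors, for two-shard transactions with $\mu\le\sqrt d$ and $\Delta=O(1)$. The hard instance uses one large bundle, so we have no matching lower bound when every bundle is small. We also have not closed the gap between $1/2$ and $2/3$ in general. Our shards search exponentially many local histories, and it is open whether the same bounds are possible in polynomial time.
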